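# A density threshold for tensor-train ranks in the MTTA computation of a failure-propagation model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the tensor-train (TT) method of Masetti and Robol for the mean time to absorption (MTTA) can scale on their failure-propagation model. The model has $k$ subsystems with the failure rates used by those authors, and each dependency is present with probability $c/k$. Their experiments take $c=1/2$, and we prove that this value is a sharp threshold. The following statements hold with high probability, with errors measured in the 1-norm of each row.

For $c\le 1/2$, a suitable ordering of the subsystems gives the occupation vector and all powers of the iteration matrix TT-ranks polynomial in $k$, the inverse tolerance and the shift of the iteration. For $c>1/2$, every ordering needs ranks $e^{\Omega(k)}$, both for the occupation vector at a tolerance of order $1/k$ and for one of the powers at tolerance $1/2$. At $c=1/2$, the reverse Cuthill–McKee ordering already needs ranks at least $\exp(k^{1/3-o(1)})$, at tolerances $k^{-1-o(1)}$ and $1/2$ respectively. In contrast, for every fixed $c$ the vector of mean absorption times has quasi-polynomial ranks at inverse-polynomial entrywise tolerance.

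## 1. Introduction

A Markov model assembled from $k$ small subsystems has exponentially many states, so its numerical analysis requires compressed vectors as well as compressed matrices. Tensor trains [16] were used for this purpose by Kressner and Macedo [10] for stationary distributions, and by Dolgov and Savostyanov [4] for epidemics on networks.

Masetti and Robol [14] applied them to absorbing chains. They compute the MTTA from a Neumann series in an iteration matrix $M$, and test two implementations. Their Algorithm 2 squares $M$ repeatedly. Their Algorithm 3 forms the rows $\pi_0^TM^n$, and from these the vector $x$ of expected occupation times. They order the subsystems by the reverse Cuthill–McKee heuristic. On random topologies with edge probability $1/(2k)$ and $k\le 32$, the time taken by Algorithm 3 grows roughly like $k^{3.5}$. They leave open how the ranks depend on the interconnections.

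We answer this question for their model. With their rates and edge probability $c/k$, the ranks needed to approximate $x$ in the 1-norm to tolerance $k^{-a}$, for fixed $a>1$, are with high probability as follows.

| | $c<1/2$ | $c=1/2$ | $c>1/2$ |
|---|---|---|---|
| Best ordering | $k^{O(1)}$ | $k^{O(1)}$ | $e^{\Theta(k)}$ |
| Reverse Cuthill–McKee | $k^{O(1)}$ | $\ge\exp(k^{1/3}/\log^7k)$ | $e^{\Theta(k)}$ |

Thus the density tested in [14] is the largest one at which polynomial compression of $x$ is possible, and reaching it requires a different ordering. The underlying estimates are deterministic. For bounded degrees, comparable rates and small tolerance, they identify the logarithm of the rank with the cutwidth of the ordering, up to constant factors and an additive logarithmic term.

The closest rank estimates that we know are upper bounds. Kressner and Uschmajew [11], and more sharply Gelß, Matera, Schneider and Uschmajew [7], treat operators of nearest-neighbour type in Euclidean norms, under assumptions on the conditioning. El Hachimi, Boubekraoui and Capizzano [6] find exponential exact ranks for product PageRank chains, but those vectors have low-rank approximations. Our lower bounds exclude approximations as well, including ones with negative entries.

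On the graph side, the threshold for linear width of a random graph is due to Lee, Lee and Oum [12], and we use their theorem. Cutwidth is known to control the conversion of a tensor network with finite bond dimensions into a train [3], and Rausch [17] advocates it over bandwidth on numerical grounds. In our setting the subsystems interact through real-valued event times. The main step of the upper bound is to encode these times at a constant average cost per edge, whatever the rates. A logarithmic cost per edge would not give polynomial ranks at $c=1/2$.

The paper is organized as follows. Section 2 describes the model, and Section 3 develops a tool for rank lower bounds. Section 4 treats a fixed topology and Section 5 random ones. Section 6 discusses the scope of the results, and Section 7 concludes.

## 2. Stochastic Automata Networks

### 2.1. The model

We use the network defined by the matrices in [14, Section 6]. There are $k\ge10$ subsystems, each in state 1 (working), 2 (software failed) or 3 (hardware failed). The topology is a directed graph on $\{1,\dots,k\}$, and $G$ denotes the underlying simple undirected graph. There are two kinds of transition.

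- *Local:* subsystem $i$ moves from 1 to 3 at rate $a_i$, and from 2 to 3 at rate $b_i$.
- *Synchronized:* if subsystem $j$ is in state 1, it *fires* at rate $\lambda_j>0$. Then $j$, and every $i$ in state 1 with an arc $j\to i$, move to state 2.

We choose the time unit so that $a_i,b_i\ge1/10$. The *standard rates* are those of [14]:
$$a_i=i/10,\qquad b_i=\lambda_i=i .$$

The generator is $Q=R+W+\Delta$, where $R$ holds the local transitions, $W$ the synchronized ones, and $\Delta$ is diagonal. Each of the three is a sum of $k$ Kronecker products. The initial distribution $\pi_0$ is concentrated on $(1,\dots,1)$. The absorbing state $(3,\dots,3)$ has index $N$. With $\Pi=I-e_Ne_N^T$ and $e$ the vector of ones, put
$$H=\int_0^\infty e^{tQ}\,\Pi\,dt,\qquad x^T=\pi_0^TH,\qquad h=He .$$
Then $\mathrm{MTTA}=\|x\|_1=\pi_0^Th$.

Let $\rho_i=\max(a_i+\lambda_i,b_i)$. A shift $\gamma$ is *admissible* if $\gamma\ge\|\Delta\|_\infty=\sum_i\rho_i$. It defines
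$$Q_1=R-\gamma I,\qquad Q_2=W+\Delta+\gamma I,\qquad M=-Q_1^{-1}Q_2\Pi .$$

**Remark 2.1.** In [14] the absorbing state is handled by a rank-one correction $S$. Multiplying their matrix $-(Q-S)^{-1}$, or a power of their iteration matrix, on the right by $\Pi$ gives $H$, or the same power of $M$. This does not increase errors and at most doubles ranks. Our lower bounds therefore apply to their conventions as well.

### 2.2. Poisson clocks

We combine uniformization with the graphical construction of Harris [8]. Subsystem $i$ has a *clock* $\omega_i$, a Poisson process of rate $\rho_i$ on $\mathbb R$ whose ticks carry independent uniform marks in $[0,\rho_i]$. The clocks are independent. At a tick at positive time:

- in state 1, a mark at most $a_i$ causes a hardware failure, and a mark in $(a_i,a_i+\lambda_i]$ makes $i$ fire;
- in state 2, a mark at most $b_i$ causes a hardware failure.

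Nothing happens otherwise. This constructs the chain $X(t)$ from all initial states $s$ at once. Any mark at most $1/10$ leaves its subsystem in state 3, so
$$\mathbb P_s\{X(t)\ne N\}\le ke^{-t/10}. \tag{1}$$

Add an independent clock of idle ticks, of rate $\gamma-\sum_i\rho_i$. Let $J(t)$ count the ticks in $(0,t]$ that do not cause a hardware failure. Let $\tau_n$ be the time at which $J$ reaches $n$, and set
$$P_{t,m}(s,s')=\mathbb P_s\{X(t)=s',\ J(t)=m\}.$$

**Lemma 2.2.** For $n\ge1$ and $s'\neq N$ we have $M^n(s,s')=\mathbb P_s\{X(\tau_n)=s'\}$. Moreover,
$$M^n=\int_0^\infty P_{t,n-1}\,Q_2\Pi\,dt .$$

*Proof.* At a tick, hardware failures occur according to $R/\gamma$, and the other outcomes according to $Q_2/\gamma$. Hence $X(\tau_n)$ is a Markov chain with matrix $\sum_{j\ge0}(R/\gamma)^jQ_2/\gamma=-Q_1^{-1}Q_2$. Since $N$ is absorbing, the first claim follows. For the second, integrate over the value of $\tau_n$, noting that $(X,J)$ jumps from $(s,n-1)$ to $(s',n)$ at rate $Q_2(s,s')$. ∎

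## 3. Low-rank tensors

### 3.1. Ranks and norms

A *cut* is a partition $(A,B)$ of the subsystems. It unfolds a vector $y(s)$ into a matrix with rows $s_A$ and columns $s_B$. For a matrix $Y(s,s')$ the rows are $(s_A,s'_A)$ and the columns $(s_B,s'_B)$.

Given an ordering of the subsystems, the TT-ranks are the ranks of the unfoldings in which $A$ is an initial segment [16]. We call their maximum the *rank*. The hierarchical Tucker format uses the cuts of a binary dimension tree instead. Rank is subadditive under sums and submultiplicative under matrix and entrywise products. A row of a matrix has no larger rank than the matrix.

We write $\operatorname{rk}_\varepsilon(y)$ for the least rank of a real tensor within distance $\varepsilon$ of $y$. Distance is measured in the 1-norm for $x$ and $\pi_0^TM^n$, and in the $\infty$-norm (maximum absolute row sum) for matrices and for $h$. These norms control the error in the MTTA, and the $\infty$-norm is the one used in the convergence analysis of [14].

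The *width* (or cutwidth) of an ordering is the largest number of edges of $G$ joining an initial segment to its complement.

### 3.2. A lower bound in the 1-norm

In the next lemma, $|\cdot|_1$ is the sum of the absolute values of the entries. The normalization in its proof comes from the theory of maximal correlation [19].

**Lemma 3.1.** Let $y,P,Y$ be real matrices of equal size, with $0\le P\le y$ entrywise and $\operatorname{rank}Y=r$. Let $p_i$ and $q_j$ be the row and column sums of $P$. For a set $E$ of positions, put $P(E)=\sum_EP_{ij}$ and $\theta=\sum_Ep_iq_j$. Then
$$|y-Y|_1\ \ge\ P(E)-\big(r\,\theta\,|Y|_1^2\big)^{1/4}.$$

*Proof.* Let $Z_{ij}=\min(P_{ij},|Y_{ij}|)$. Since $|y_{ij}-Y_{ij}|\ge P_{ij}-Z_{ij}$, it suffices to bound $\sum_EZ_{ij}$.

Let $f_i$ and $g_j$ be the absolute row and column sums of $Y$, and ignore its zero rows and columns. By the Cauchy–Schwarz inequality,
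$$\Big|\sum_{i,j}\frac{u_iY_{ij}v_j}{\sqrt{f_ig_j}}\Big|^2\le\sum_{i,j}\frac{|Y_{ij}|u_i^2}{f_i}\ \sum_{i,j}\frac{|Y_{ij}|v_j^2}{g_j}=\|u\|_2^2\|v\|_2^2 .$$
So the matrix $(Y_{ij}/\sqrt{f_ig_j})$ has $r$ nonzero singular values, all at most 1. This gives $\sum Z_{ij}^2/(f_ig_j)\le r$.

Wherever $Z_{ij}>0$ we have
$$Z_{ij}^4=\frac{Z_{ij}^2}{f_ig_j}\cdot p_iq_j\cdot\frac{Z_{ij}f_i}{p_i}\cdot\frac{Z_{ij}g_j}{q_j}.$$
Summed over these positions of $E$, the four factors give at most $r$, $\theta$, $|Y|_1$ and $|Y|_1$, where the last two bounds use $Z\le P$. Hölder's inequality concludes the proof. ∎

The following consequence applies to any network with a deterministic initial state, not only to our model.

**Lemma 3.2.** Fix a cut $(A,B)$, times $0<t_0<t_1$ and pairs $(u_l,v_l)\in A\times B$ for $l=1,\dots,m$. Let $U_1,\dots,U_m$ be independent events of probability at most $\eta$. Let $K_1,\dots,K_m$ be independent events of probability at least $\kappa$. Assume that $\kappa\ge15\eta^2$, that $\kappa m\ge18$, and that:

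- outside $U_l$, neither $u_l$ nor $v_l$ moves up to time $t_1$;
- on $K_l$, throughout $[t_0,t_1]$, both are out of their initial states and $X$ is not absorbed.

Let $\tau$ be any random time with $\mathbb P\{t_0\le\tau\le t_1\}\ge7/8$. Let $y\ge0$ satisfy $y(s)\ge\mathbb P\{X(\tau)=s\}$ for all non-absorbing $s$. If $\|y-Y\|_1\le1/2$, then the unfolding of $Y$ has rank at least
$$\frac{e^{\kappa m/2}}{256\,(\|y\|_1+1)^2}.$$

*Proof.* Put $P(s)=\mathbb P\{X(\tau)=s,\ t_0\le\tau\le t_1\}$ for non-absorbing $s$, and $P(s)=0$ otherwise. Let $E$ be the set of states in which at least $\kappa m/2$ pairs have both members out of their initial states. By Chernoff's bound for the events $K_l$,
$$P(E)\ge7/8-e^{-\kappa m/8}\ge3/4 .$$

Take an independent copy of the whole experiment, denoted by primes. The number $\theta$ of Lemma 3.1 is at most the probability that $\tau,\tau'\le t_1$ and $(X_A(\tau),X'_B(\tau'))\in E$. This requires at least $j=\lceil\kappa m/2\rceil$ of the independent events $U_l\cap U'_l$. Hence
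$$\theta\le(em\eta^2/j)^j\le(2e/15)^j\le e^{-\kappa m/2}.$$
Lemma 3.1 now gives $r\theta\|Y\|_1^2\ge4^{-4}$, and $\|Y\|_1\le\|y\|_1+1$. ∎

## 4. Bounding the ranks

### 4.1. Upper bounds

In this subsection the rates are arbitrary, the ordering has width $w$, and the edges of $G$ can be partitioned into $\alpha\ge1$ forests. We use the elementary communication protocol that compares two numbers digit by digit.

**Lemma 4.1.** Let $t\ge0$, $0<\varepsilon<1$ and $D=\lceil14(w+\alpha\log(k/\varepsilon))\rceil$. Then
$$\operatorname{rk}_\varepsilon(e^{tQ})\le4^{w+D},\qquad \operatorname{rk}_\varepsilon(P_{t,m})\le(m+1)4^{w+D}.$$

*Proof.* *Step 1: two comparisons per arc suffice.* Let $F_i$ be the first tick of $\omega_i$ after 0 with mark at most $a_i+\lambda_i$. Let $L_i$ be its last tick before $t$ with mark at most $b_i$, which may be negative. Both have continuous distributions.

Let $\varphi_i\in\{0,1\}$ indicate that $i$ fires by time $t$. Then
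$$\varphi_i=1\iff\begin{cases}s_i=1,\ F_i\le t,\text{ the mark at }F_i\text{ exceeds }a_i,\\ \text{and no arc }j\to i\text{ has }\varphi_j=1\text{ and }F_j<F_i.\end{cases}\tag{2}$$
By induction along increasing $F_i$, this system has exactly one solution.

Suppose that $s_i=1$ and that some arc $j\to i$ has $\varphi_j=1$ and $F_j<F_i$. Then $X_i(t)=3$ if one such arc has $F_j<L_i$, and $X_i(t)=2$ otherwise. In all other cases $X_i(t)$ is determined by $s_i$ and $\omega_i$. Thus $X_i(t)$ is a function of $s_i$, of $\omega_i$, and, for each arc $j\to i$, of $\varphi_j$ and the comparisons of $F_j$ with $F_i$ and $L_i$.

The same holds for the contribution $n_i$ of $\omega_i$ to $J(t)$. It is the number of ticks in $(0,t]$, reduced by one if $s_i\ne3=X_i(t)$. We attach the idle clock and its contribution to the first subsystem.

*Step 2: encoding a comparison.* Let $U$ and $V$ be two variables to be compared. They belong to different clocks. Let $\Phi$ be the average of their distribution functions. Then $\Phi(U)$ and $\Phi(V)$ have densities at most 2 on $[0,1]$. Almost surely they are distinct, and so they are ordered as $U$ and $V$ are.

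Let $g$ be the first position at which their binary expansions differ. The *word* of the comparison consists of the first $g$ digits of $\Phi(U)$. It is the unique nonempty word $z$ such that $\Phi(U)$ begins with $z$, and $\Phi(V)$ begins with $z$ with its last digit flipped. Each of these two conditions involves only one clock. The last digit of $z$ gives the outcome.

Conditionally on either clock, $\mathbb P\{g>\ell\}\le2^{1-\ell}$. Therefore the conditional expectation of $(4/3)^g$ is at most $8/3$.

*Step 3: the words crossing a cut are short.* Fix an initial segment. Each edge leaving it carries at most four comparisons. We can thus split these comparisons into $4\alpha$ classes, each forming a forest with one comparison per edge.

Let a class have $m'$ comparisons, with total word length $\Sigma'$. Integrating out the clock of a leaf, and repeating, gives $\mathbb E(4/3)^{\Sigma'}\le(8/3)^{m'}$. By Hölder's inequality, the total length $\Sigma$ over all classes satisfies $\mathbb E(4/3)^{\Sigma/(4\alpha)}\le(8/3)^{w/\alpha}$. Consequently
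$$\mathbb P\{\Sigma>D\}\le(8/3)^{w/\alpha}(3/4)^{D/(4\alpha)}\le\varepsilon/k. \tag{3}$$

*Step 4: the train.* Label each arc $j\to i$ with a bit, the proposed value of $\varphi_j$, and with two words. Let $\chi_i$ be the indicator that:

- the words on the arcs at $i$ satisfy the conditions of Step 2 that involve $\omega_i$;
- the bits on the arcs leaving $i$ agree with (2), evaluated from the incoming labels;
- $s'_i$ and $n_i$ are the values that Step 1 computes from those labels.

For each $s$ and almost all clocks, exactly one choice of labels, of $s'$ and of $(n_i)$ makes every $\chi_i$ equal to 1. By independence of the clocks,
$$P_{t,m}(s,s')=\sum_{\text{labels}}\ \sum_{n_1+\dots+n_k=m}\ \prod_{i=1}^k\mathbb E\chi_i .$$
The $i$-th factor depends only on $s_i,s'_i,n_i$ and the labels at $i$.

Keep only the labelings with $\Sigma\le D$ for every initial segment. By (3), each row loses mass at most $\varepsilon$. What remains is a tensor train. Its bond index consists of the labels on the crossing arcs and the partial sum of the $n_i$, and each carriage copies the labels of the arcs that pass over it.

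There are at most $2^{2w}$ choices for the bits. There are at most $\sum_{\ell=1}^D2^\ell2^{\ell-1}\le4^D$ choices for the words, and $m+1$ for the partial sum. For $e^{tQ}$ we omit the counts $n_i$. ∎

**Theorem 4.2.** There is an absolute constant $C$ such that, for all admissible $\gamma$, all $n\ge1$ and all $0<\varepsilon\le1/2$,
$$\operatorname{rk}_\varepsilon(H),\ \operatorname{rk}_\varepsilon(M^n)\ \le\ C^{w}(k\gamma/\varepsilon)^{C\alpha}.$$

*Proof.* Let $T=10\log(40k\gamma/\varepsilon)$. By Lemma 2.2, Markov's inequality and (1),
$$\|M^n\|_\infty\le\gamma T/n+ke^{-T/10}.$$
If $n\ge2\gamma T/\varepsilon$, the zero matrix is therefore an approximation.

For smaller $n$ we use the integral in Lemma 2.2. Since $\|Q_2\|_\infty\le\gamma$ and row $N$ of $Q_2\Pi$ vanishes, (1) shows that truncating at $T$ costs at most $\varepsilon/4$. The pair $(X,J)$ changes only at ticks, so $\|P_{t,m}-P_{t',m}\|_\infty\le2\gamma|t-t'|$. A Riemann sum with $\lceil8\gamma^2T^2/\varepsilon\rceil$ equal steps thus costs at most another $\varepsilon/4$. Applying Lemma 4.1 at each node, with tolerance $\varepsilon/(2\gamma T)$, costs at most $\varepsilon/2$.

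The number of nodes and $n$ are polynomial in $k\gamma/\varepsilon$, and $Q_2\Pi$ has rank at most $2(2k+1)$. This proves the bound for $M^n$. The same argument applied to $e^{tQ}\Pi$ proves it for $H$. ∎

### 4.2. Lower bounds

Let $\rho=\max_i\rho_i$, $d\ge1$ and $0<\beta\le1$. Call an edge of $G$ *$(d,\beta)$-regular* if both endpoints have $\lambda_i\ge\beta\rho$, and every vertex equal or adjacent to an endpoint has degree at most $d$.

**Theorem 4.3.** Suppose that a cut is crossed by at least $w$ edges that are $(d,\beta)$-regular. Put
$$t_0=\frac{\beta}{2\cdot10^6\,d^2\rho},\qquad\Lambda=\frac{\beta^2w}{4\cdot10^7\,d^5},$$
and assume $\Lambda\ge9$.

(a) If $\|x-Y\|_1\le t_0$, the unfolding of $Y$ has rank at least $e^\Lambda t_0^2/\big(3(1+\log k)^2\big)$.

(b) Assume the standard rates and an admissible $\gamma$ with $\gamma t_0\ge16$. Let $n$ be the power of two in $[2\gamma t_0,4\gamma t_0)$. If $\|\pi_0^TM^n-Y\|_1\le1/2$, the unfolding of $Y$ has rank at least $e^\Lambda/1024$.

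*Proof.* The *neighbourhood* of an edge is the set of vertices equal or adjacent to an endpoint. For a regular edge it has at most $2d$ vertices. It meets the neighbourhoods of at most $2d(d+1)d\le4d^3$ regular edges. We can therefore select greedily $m\ge w/(4d^3)$ crossing regular edges $u_lv_l$ with disjoint neighbourhoods $V_l$. For each, let $z_l$ be the tail of an arc between its endpoints.

Put $t_1=100t_0$. Let $U_l$ be the event that some clock in $V_l$ ticks in $(0,t_1]$. Its probability is at most
$$\eta=2d\rho t_1=10^{-4}\beta/d .$$
Let $K_l$ be the event that there is exactly one such tick, and that it belongs to $z_l$, occurs before $t_0$ and has a firing mark. On $K_l$, both endpoints are in state 2 throughout $[t_0,t_1]$. Moreover,
$$\mathbb P(K_l)\ge\beta\rho t_0e^{-\eta}\ge\kappa:=\frac{\beta^2}{4\cdot10^6d^2}\ge15\eta^2 .$$
Events with different $l$ depend on disjoint sets of clocks, and $\kappa m/2\ge\Lambda$. So Lemma 3.2 applies.

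For (a), take $\tau$ uniform on $[t_0,t_1]$ and independent of the clocks, and take $y=x/(99t_0)$. By (1), $\|x\|_1\le10(1+\log k)$. Since $t_0\le5\cdot10^{-6}$, we get $256(\|y\|_1+1)^2\le3(1+\log k)^2/t_0^2$, as required.

For (b), take $\tau=\tau_n$ and $y^T=\pi_0^TM^n$, using Lemma 2.2. The count $J(t_0)$ is at most a Poisson variable of mean $\gamma t_0$. Idle ticks, and ticks of $\omega_i$ with mark above $b_i$, never cause a hardware failure. Their total rate is $\gamma-\sum_ib_i\ge\gamma/11$. Hence $J(t_1)$ is at least a Poisson variable of mean at least $9\gamma t_0$. Chebyshev's inequality gives
$$\mathbb P\{\tau_n\notin[t_0,t_1]\}\le\frac1{\gamma t_0}+\frac4{9\gamma t_0}\le\frac18 .$$
Since $\|y\|_1\le1$, the claim follows. ∎

**Corollary 4.4.** Let $G$ have maximum degree at most $d$, and let all rates lie in $[1,K]$. There are $C,\varepsilon_0>0$, depending only on $d$ and $K$, such that for $0<\varepsilon\le\varepsilon_0$ and every ordering of width $w$,
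$$w/C-C\log k\ \le\ \log\operatorname{rk}_\varepsilon(x)\ \le\ C\big(w+\log(k/\varepsilon)\big).$$

*Proof.* Every edge is $(d,1/(2K))$-regular, so Theorem 4.3(a) gives the lower bound. That bound is trivial when $\Lambda<9$. For the upper bound, apply Theorem 4.2 with $\alpha=d$ and $\gamma=2Kk$. ∎

## 5. Case study

From now on the rates are standard, and each arc is present independently with probability $c/k$, for fixed $c>0$. Then $G$ is the Erdős–Rényi graph $G(k,p)$ with
$$p=2c/k-c^2/k^2 .$$
It is critical precisely when $c=1/2$. We write w.h.p. for "with probability tending to 1 as $k\to\infty$".

### 5.1. Ordering of the subsystems

For a finite rooted tree, define $\sigma=0$ at the leaves. At a vertex whose children have values $\sigma_1\ge\sigma_2\ge\cdots$, define $\sigma=\max_i(\sigma_i+i-1)$. This is the Strahler number of Auber et al. [1]. Its logarithmic growth in random trees of fixed arity is due to Drmota and Prodinger [5]; see also [2, Section 5]. We prove the tail estimate that we need directly.

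**Lemma 5.1.** If $c\le1/2$, then w.h.p. $G$ is a union of two forests and has an ordering of width $O(\log k)$, with an absolute constant. The ordering is computable in polynomial time.

*Proof.* Take a breadth-first spanning tree of each connected component, rooted at its smallest vertex. List the trees one after another. List each tree in depth-first preorder, visiting children by increasing $\sigma$.

By induction, at most $\sigma+1$ edges of a tree leave any initial segment, where $\sigma$ is the value at the root. Indeed, the root has at most $\sigma+1$ children. While the subtree of value $\sigma_i$ is being listed, only $i-1$ edges from the root are pending.

Since $p\le1/k$, the distribution $\mathrm{Bin}(k-1,p)$ is stochastically dominated by $\mathrm{Poisson}(1)$. So the breadth-first tree from a fixed vertex can be coupled to be a rooted subtree of a $\mathrm{Poisson}(1)$ Galton–Watson tree. Passing to a rooted subtree does not increase $\sigma$.

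Let $q_m=\mathbb P\{\sigma\ge m\}$ for the Galton–Watson tree, with $q_m=1$ for $m\le0$. This tree is almost surely finite, so $q_m\to0$. For $m\ge1$, we have $\sigma\ge m$ exactly when, for some $i\ge1$, at least $i$ children have value at least $m-i+1$. The numbers of children of each value are independent Poisson variables. Hence
$$1-q_m\ge e^{-q_m}\Big(1-\sum_{i\ge2}\frac{(q_{m-i+1}-q_m)^i}{i!}\Big).$$
Using $1-e^q(1-q)\ge q^2/2$, we obtain
$$q_m^2\le(q_{m-1}-q_m)^2+2\sum_{i\ge3}\frac{q_{m-i+1}^3}{i!}. \tag{4}$$

Choose $m_0$ with $q_{m_0}\le1/12$, and put $u_m=(3/4)^{m-m_0}$. We claim that $q_m\le u_m$ for all $m$. A first counterexample would have $m>m_0$ and $u_m<q_m\le1/12$. Then (4) would give
$$u_m^2<\frac{u_m^2}9+2u_m^3\sum_{i\ge3}\frac{(64/27)^{i-1}}{i!}\le\frac{u_m^2}9+10u_m^3<u_m^2,$$
which is impossible. A union bound over the $k$ possible roots now shows that w.h.p. all the spanning trees have $\sigma=O(\log k)$.

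Call the number of edges minus the number of vertices the *excess*. The largest excess of a connected component of $G(k,1/k)$ is bounded in probability [13]. By monotonicity the same holds for $G$. Thus w.h.p. the non-tree edges add at most $\log k$ to the width.

Finally, a connected subgraph with $\ell$ vertices and minimum degree at least 3 has excess at least $\ell/2$. So the largest such $\ell$ is bounded in probability. For fixed $\ell$, the expected number of such subgraphs is $O(1/k)$. Hence w.h.p. every subgraph has a vertex of degree at most 2, and removing such vertices one at a time splits the edges into two forests. ∎

A *level ordering* lists each connected component by nondecreasing or nonincreasing distance from one of its vertices. The Cuthill–McKee ordering and its reverse are level orderings, whatever the starting vertices and the tie-breaking rule.

### 5.2. The threshold

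**Theorem 5.2.** For the standard rates, the following hold w.h.p.

(i) Let $c\le1/2$. In the ordering of Lemma 5.1, for all $0<\varepsilon\le1/2$, all admissible $\gamma$ and all $n\ge1$,
$$\operatorname{rk}_\varepsilon(x)\le\operatorname{rk}_\varepsilon(H)\le(k/\varepsilon)^C,\qquad\operatorname{rk}_\varepsilon(M^n)\le(\gamma/\varepsilon)^C,$$
where $C$ is an absolute constant.

(ii) Let $c>1/2$. There is $\delta=\delta(c)>0$, and for each admissible $\gamma$ a power of two $n$, such that in every ordering
$$\operatorname{rk}_{\delta/k}(x)\ge e^{\delta k},\qquad\operatorname{rk}_{1/2}(M^n)\ge\operatorname{rk}_{1/2}(\pi_0^TM^n)\ge e^{\delta k}.$$
The same holds for the hierarchical Tucker format with any dimension tree.

(iii) Let $c=1/2$. For each admissible $\gamma$ there is a power of two $n$ such that, in every level ordering, each of $\operatorname{rk}_{1/(k\log^3k)}(x)$, $\operatorname{rk}_{1/2}(\pi_0^TM^n)$ and $\operatorname{rk}_{1/2}(M^n)$ is at least $\exp(k^{1/3}/\log^7k)$.

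*Proof.* The least admissible shift is $0.55k(k+1)$. So (i) follows from Theorem 4.2 and Lemma 5.1.

For (ii), we use [12, Theorem 1.1(iii)]. It states that for fixed $c'>1$ there is $\delta_1>0$ such that w.h.p. $G(k,c'/k)$ has rank-width at least $\delta_1k$. This means that every binary dimension tree has a cut whose biadjacency matrix has rank at least $\delta_1k$ over $\mathbb F_2$. At least $\delta_1k$ edges cross that cut. An ordering corresponds to a tree whose cuts are its initial segments and the singletons, and singletons have rank at most 1. So orderings are covered too. Taking $1<c'<2c$, these edge counts carry over to $G$ by monotonicity.

The numbers of stars with one, two and three edges in $G$ are concentrated around their means, which are $\Theta(k)$. Hence w.h.p. $\sum_v\deg(v)^3\le C_1k$ for some $C_1=C_1(c)$. The number of edges whose neighbourhood contains a vertex of degree above $d$ is then at most
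$$2\sum_{\deg(v)>d}\deg(v)^2\le2C_1k/d .$$
Of the other edges, at most $1.1\beta kd$ have an endpoint with $\lambda_i<\beta\rho=1.1\beta k$.

Choose $d$ large and then $\beta$ small, so that these two numbers add up to at most $\delta_1k/2$. The cut is then crossed by at least $\delta_1k/2$ regular edges. Theorem 4.3 applies with $t_0=\Theta(1/k)$, $\Lambda=\Theta(k)$ and $\gamma t_0=\Omega(k)$, and (ii) follows.

For (iii), we use two facts about $G(k,p)$ with $|kp-1|\le k^{-1/3}$; see [15, Theorem 1.3 and the discussion preceding it]. For any $\psi\to\infty$, w.h.p. the largest connected component has at least $k^{2/3}/\psi$ vertices, and every connected component has diameter at most $\psi k^{1/3}-1$. We take $\psi=(\log k)^{1/4}$. Also, w.h.p. all degrees are at most $d=\lceil\log k\rceil$, since $k/d!\to0$.

For every root in the largest connected component, some distance level other than the root has at least $k^{1/3}/\psi^2$ vertices. Give each of them a parent in the preceding level, and keep one child per parent. This gives a matching of size $m\ge k^{1/3}/(\psi^2d)$. In any level ordering from that root, a single initial segment is crossed by all the edges of this matching.

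It remains to control the rates. We may generate $G$ by drawing a graph, fixing one such matching for each root, and then permuting the indices uniformly at random. The number of endpoints of a matching that receive an index at most $k/10$ is hypergeometric, with mean at most $m/5$. By Hoeffding's inequality [9], it exceeds $m/2$ with probability at most $e^{-0.09m}$.

A union bound over the roots shows that w.h.p. every matching has at least $m/2$ edges that are $(d,1/11)$-regular. Theorem 4.3 now applies with
$$t_0=\Theta\big(1/(k\log^2k)\big),\qquad\Lambda=\Omega\big(k^{1/3}/\log^{13/2}k\big),\qquad\gamma t_0\to\infty .$$
This proves (iii). ∎

**Remark 5.3.** For $c<1/2$, w.h.p. all connected components have $O_c(\log k)$ vertices and at most one cycle. Any ordering that keeps them contiguous, including reverse Cuthill–McKee, therefore has polynomial ranks by Theorem 4.2. Together with the trivial bound $3^k$, this completes the table in the introduction.

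### 5.3. The vector of mean absorption times

Masetti and Robol suggest that working with $x$ instead of $h$ helps to keep the ranks small. Above the threshold the comparison goes the other way. The dependency sets in the next proof are those used by Nguyen and Onak [18] for random greedy algorithms.

**Theorem 5.4.** Assume the standard rates, and fix any $c>0$ and $a>0$. Then w.h.p., in every ordering,
$$\operatorname{rk}_{k^{-a}}(h)\le\exp\big(O_{a,c}(\log^3k)\big).$$

*Proof.* Put $\varepsilon=k^{-a}$ and $\varepsilon_1=\varepsilon/k$. For the standard rates, $F_i$ is simply the first positive tick of $\omega_i$. Let $D_i$ consist of $i$ and all vertices with a directed path to $i$ along which $F$ increases. By Step 1 of Lemma 4.1, for fixed clocks $X_i(t)$ depends on the initial state only through the coordinates in $D_i$.

Condition on the clocks, and reveal $D_i$ by scanning the vertices in decreasing order of $F$, starting from $i$. When the current size is $z$, the next vertex joins with probability at most $cz/k$. So each step multiplies the expectation of $z(z+1)\cdots(z+j-1)$ by at most $1+jc/k$. It follows that $\mathbb E|D_i|^j\le j!\,e^{jc}$.

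With $j=\lceil(a+3)\log k\rceil$ and $\ell=\lceil e^{c+1}j\rceil$, we get $\mathbb P\{|D_i|>\ell\}\le k^{-a-3}$. Let $\mathcal E$ be the event that $|D_i|\le\ell$ for all $i$. By Markov's inequality, w.h.p. the topology is such that $\mathcal E$ fails with probability at most $\varepsilon_1$ over the clocks. Fix such a topology.

Fix $t$, let $Z$ count the subsystems not in state 3 at time $t$, and put
$$\mu(s)=\sum_{i:\,s_i\ne3}e^{-it},\qquad\nu(s)=\frac1k\sum_{i:\,s_i\ne3}\lceil ke^{-it}\rceil .$$
Then $\mu\le\nu\le\mu+1$.

A subsystem with $s_i\neq3$ is counted by $Z$ if $\omega_i$ has no mark at most $b_i$ in $(0,t]$. This has probability $e^{-it}$. It is counted only if there is no such mark in $(F_i,t]$. This has probability $11e^{-it}-10e^{-1.1it}\le11e^{-it}$. Both conditions involve only $\omega_i$, so
$$\mathbb P_s\{Z=0\}\le e^{-\mu(s)},\qquad\mathbb E_s\binom Zr\le\frac{(11\mu(s))^r}{r!}. \tag{5}$$

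Let $L=1+\log(1/\varepsilon_1)$ and $r=\lceil90L\rceil$, and define
$$f_t(s)=\mathbf 1\{\nu(s)\le L\}\cdot\mathbb E_s\Big[\mathbf 1_{\mathcal E}\sum_{m<r}(-1)^m\binom Zm\Big].$$
We claim that $|f_t(s)-\mathbb P_s\{Z=0\}|\le2\varepsilon_1$. If $\nu(s)>L$, this follows from the first bound in (5). Otherwise, by the Bonferroni inequalities, the alternating sum differs from $\mathbf 1\{Z=0\}$ by at most $\binom Zr$. The error is then at most $\varepsilon_1+(11eL/r)^r\le2\varepsilon_1$.

The first factor of $f_t$ has rank at most $k^2+1$ in any ordering, since the train need only carry the partial sum of $k\nu$. On $\mathcal E$, each $\binom Zm$ with $m<r$ is a sum of functions of at most $r\ell$ coordinates of $s$. So the second factor is a linear combination of indicators that fix at most $r\ell$ coordinates. These have rank one, and there are at most $(3k+1)^{r\ell}=\exp(O(\log^3k))$ of them.

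Finally, $h(s)=\int_0^\infty(1-\mathbb P_s\{Z=0\})\,dt$, and the integrand is nonincreasing in $t$. Truncate at $10\log(40k/\varepsilon)$ using (1), and take a Riemann sum with step $\varepsilon/4$. Each operation costs at most $\varepsilon/4$. Substituting $f_t$ at the polynomially many nodes costs $O(\varepsilon_1\log k)$, which is at most $\varepsilon/2$ for large $k$. ∎

## 6. Computational remarks

**The choice of $\gamma$.** No admissible shift lets Algorithms 2 and 3 of [14] converge before reaching the power $n$ of Theorem 5.2. Since $\|Q_1^{-1}\|_\infty\le11/\gamma$, the terms of the Neumann series up to index $n$ contribute at most $11(n+1)/\gamma=O(1/k)$ to the MTTA. The MTTA itself is at least 1, because subsystem 1 fails at rate at most 1.

**The tolerance.** The tolerance $\delta/k$ for $x$ in Theorem 5.2(ii) is optimal up to a logarithmic factor. For $K\ge3$, the expected time until all subsystems $i>K$ have failed is at most
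$$\int_0^\infty\min\big(1,(10/t)e^{-Kt/10}\big)\,dt\le10(1+\log K)/K .$$
So $x$ is within this distance of a vector with at most $3^K$ nonzero entries. In particular, $\operatorname{rk}_\varepsilon(x)=e^{o(k)}$ whenever $\varepsilon k/\log k\to\infty$.

**Scope.** The results are asymptotic and the constants are not optimized, so they do not predict timings for $k\le32$. The upper bounds show that low-rank approximations exist, but they do not analyze a rounding procedure.

The lower bounds concern the norms of Section 3.1. Rounding in the Euclidean norm may return smaller ranks, and in that case its output must miss the stated 1-norm accuracy. We claim no lower bound on the cost of the scalar MTTA, which can also be estimated by simulation.

## 7. Conclusions

For the model and rates of Masetti and Robol, polynomial TT-ranks for the occupation vector at every inverse-polynomial 1-norm tolerance are possible, with high probability, exactly up to the density $1/(2k)$ used in their experiments. At that density a depth-first ordering attains them, and reverse Cuthill–McKee does not. Above it, no ordering, dimension tree or admissible shift avoids exponential ranks for an accurate representation of the iterates.

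The vector of mean absorption times remains compressible with quasi-polynomial ranks for every fixed $c$. Whether its ranks are in fact polynomial, and whether a practical iteration can reach it through low-rank iterates, remain open.
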